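\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tran}{^{\mathsf T}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diag}{diag}

\title{Chaos and multistability in orthogonal piecewise-linear RNNs:\\ a sharp threshold on the diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal recurrent weights keep gradients from exploding, and the accepted price is that the network can be neither chaotic nor multistable. In a piecewise-linear recurrent neural network (PLRNN), however, the diagonal of the recurrent matrix bypasses the nonlinearity, and the usual argument does not apply. We ask which dynamics survive when a PLRNN is made orthogonal, and show that two numbers decide the answer. Let $[-\alpha,\beta]\subset(-1,1)$ be the smallest interval containing $0$ and the diagonal entries. If $2\alpha+\beta\le1$, every bounded orbit approaches one convex set on which the network acts as an isometry, so there is no chaos, no multistability and no attracting cycle. If $2\alpha+\beta>1$, then orthogonal PLRNNs with this diagonal, padded by zeros, are dynamically universal: every continuous piecewise-linear map on a compact invariant set occurs exactly as a first-return map, and its attractors remain attractors. In particular, a single diagonal entry below $-1/2$ suffices.
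\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) that is meant to model a dynamical system must be able to express that system's attractors. Constraints that make training easier can remove this ability. The standard example is orthogonality. If $Q$ is orthogonal and $\phi$ is the ReLU, the map $z\mapsto Q\phi(z)+h$ never increases distances, so it has neither chaos nor coexisting attractors.

Schmidt et al.\ (2021) used this limitation to motivate a different regularizer for the piecewise-linear RNN (PLRNN) $z\mapsto Az+W\phi(z)+h$, where $A$ is diagonal and $W$ is off-diagonal. As a control they trained an \emph{orthogonal PLRNN} (oPLRNN), in which $A+W$ is driven toward an orthogonal matrix. It reconstructed a bursting neuron poorly and often settled on a fixed point (their Figs.\ S4 and S5).

Yet an oPLRNN can increase distances. A unit below threshold is hidden from the other units but keeps its self-connection, so a perturbation can be stored in it, reinforced, and released later. This raises the question studied here: \emph{does orthogonality exclude chaos and multistability in a PLRNN?}

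We answer it for every prescribed list of nonzero diagonal entries. Only the most negative entry $-\alpha$ and the most positive entry $\beta$ matter. For $2\alpha+\beta\le1$, all bounded recurrent behavior is a linear rotation (Theorem~\ref{t1}). For $2\alpha+\beta>1$, the constraint imposes no restriction at all, up to extra units and a constant slowdown (Theorem~\ref{t2}). There is no intermediate regime.

\section{Related work}

\textit{Orthogonal RNNs and their dynamics.} Unitary recurrence was proposed by Arjovsky et al.\ (2016). Mikhaeil et al.\ (2022) tied chaos to exploding gradients and made precise why such constraints exclude it in standard RNNs. This corresponds to $A=0$ below. Universality theorems for dynamical systems, such as that of Funahashi \& Nakamura (1993), use unconstrained weights. We know of no earlier result on the attractors of oPLRNNs.

\textit{Stability of feedback systems.} The proof of Theorem~\ref{t1} is a multiplier argument in the tradition of Zames \& Falb (1968) and Willems \& Brockett (1968). For ReLU networks with given weights, multipliers lead to sufficient stability tests in the form of matrix inequalities (Ebihara et al., 2021; Noori et al., 2026). Outside the range of such tests, a feedback loop can oscillate although all its linearizations are stable (Heath et al., 2015). The idea of turning the non-existence of a multiplier into an oscillation appears in Zhang et al.\ (2022), Seiler \& Carrasco (2021) and Kharitenko \& Scherer (2024). There the linear system is given and the nonlinearity is chosen freely, and for scalar loops the test is not necessary for stability (Kharitenko, 2026). In our problem the nonlinearity is fixed and the off-diagonal weights are free. We obtain a closed-form criterion that is both necessary and sufficient, and its failure yields arbitrary attractors.

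\textit{Norm-constrained feedforward networks.} Goujon (2026) proved that ReLU networks with layers of spectral norm at most one approximate all $1$-Lipschitz maps; see also Murari et al.\ (2026). We use this theorem as an ingredient. We add to it exact control near finitely many points and a time-invariant version for pulse trains. Such networks cannot expand distances, so all expansion in our construction comes from one or two diagonal entries.

\section{Model formulation and theoretical analysis}

\subsection{Basic model formulation}

We consider the PLRNN without noise, with any constant input absorbed into the bias:
\begin{equation}\label{model}
z_t=F(z_{t-1})=Az_{t-1}+W\phi(z_{t-1})+h,\qquad z_t\in\R^M .
\end{equation}
Here $A$ is diagonal, $W$ has zero diagonal, and $\phi(z)=\max(z,0)$ coordinatewise. Put $Q=A+W$. We call $F$ an \emph{oPLRNN} if $QQ\tran=I$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $\ell^2$ norm of a sequence.

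If $\|Q\|\le1$ and $A_{ii}=\pm1$, then row $i$ and column $i$ of $W$ vanish, and unit $i$ is disconnected. We discard such units and assume $|A_{ii}|<1$ throughout. Define
\[
\alpha=\max\{0,-\min_iA_{ii}\},\qquad \beta=\max\{0,\max_iA_{ii}\}.
\]

\subsection{Attractors and exact simulation}

An \emph{attractor} of a continuous map $f$ is a nonempty compact set $\Lambda$ with $f(\Lambda)=\Lambda$ that has a neighborhood on which $\operatorname{dist}(f^t(\cdot),\Lambda)\to0$ uniformly. The map is \emph{multistable} if it has two disjoint attractors. A \emph{piecewise-linear} (PWL) map is a continuous map with finitely many affine pieces. Every PLRNN is one.

Let $f:\R^d\to\R^d$ be PWL and let $U$ be compact with $f(U)\subset U$. We say that $F$ \emph{simulates} $(f,U)$ if there are an affine injection $\iota:\R^d\to\R^M$ and an integer $k\ge1$ such that
\begin{itemize}
\item[(S1)] $F^k\circ\iota=\iota\circ f$ on $U$, and $F^j\iota(U)\cap\iota(U)=\emptyset$ for $0<j<k$;
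\item[(S2)] for every attractor $\Lambda\subset U$ of $f$, the set $\bigcup_{j=0}^{k-1}F^j\iota(\Lambda)$ is an attractor of $F$.
\end{itemize}
By (S1), $f$ is the first-return map of $F$ to $\iota(U)$, and disjoint attractors have disjoint copies. By (S2), these copies attract open sets of the full state space $\R^M$.

\subsection{Theoretical analysis}

The first theorem needs only $\|Q\|\le1$.

\begin{theorem}\label{t1}
Let $\|A+W\|\le1$ and $2\alpha+\beta\le1$, and suppose that $F$ has a bounded orbit.
\begin{itemize}
\item[(i)] There is a closed convex set $\cR$, containing a fixed point, that $F$ maps onto itself as an affine isometry and that contains the limit points of every bounded orbit.
\item[(ii)] Every attractor contains $\cR$. Hence $F$ is not multistable and has no attracting cycle of period greater than one. Its topological entropy is zero on every compact invariant set.
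\item[(iii)] If $2\alpha+\beta<1$, all orbits are bounded.
\end{itemize}
\end{theorem}
\noindent\textit{Proof.} See Suppl.\ \ref{p1}.\hfill$\square$

\medskip
The second theorem shows that this fails completely as soon as the threshold is crossed.

\begin{theorem}\label{t2}
Let $a_1,\dots,a_q\in(-1,1)$ be diagonal entries with $2\alpha+\beta>1$. For every PWL map $f:\R^d\to\R^d$ and every compact $U$ with $f(U)\subset U$, some oPLRNN with $A=\diag(a_1,\dots,a_q,0,\dots,0)$ simulates $(f,U)$.
\end{theorem}
\noindent\textit{Proof.} See Suppl.\ \ref{filters}--\ref{p2}.\hfill$\square$

\begin{corollary}
Fix $a_1,\dots,a_q\in(-1,1)$ and consider all oPLRNNs, of any size, with $A=\diag(a_1,\dots,a_q,0,\dots,0)$. The following are equivalent: (a) $2\alpha+\beta>1$; (b) one of them is multistable; (c) one has an attracting cycle of period greater than one; (d) one has an attractor of positive topological entropy; (e) every pair $(f,U)$ is simulated by one of them.
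\end{corollary}
\begin{proof}
Theorem~\ref{t1} shows that each of (b)--(d) implies (a), and Theorem~\ref{t2} that (a) implies (e). To deduce (b)--(d) from (e), simulate a map with two attracting fixed points, a map with an attracting $2$-cycle, and the tent map $1-\frac32|x|$, whose attractor $[-\frac12,1]$ has entropy $\log\frac32$.
\end{proof}

The threshold arises from comparing an orbit with its own time shift by $j$ steps. Units with zero diagonal cannot increase the energy of this difference, for any lag $j$. An oscillation that survives losses therefore needs the remaining units to supply energy at all lags at once. If $2\alpha+\beta\le1$, their supply, averaged over lags with weights $\beta^{j-1}$, is never positive. If $2\alpha+\beta>1$, there is a finite pulse that gains energy at every lag. We let trains of such pulses circulate in a loop and store the state of $f$ in their amplitudes.

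\section{Examples}

\subsection{A three-unit network beyond the threshold}

The networks of Theorem~\ref{t2} are large, but the effect is already visible with three units. With indices modulo $3$, let
\[
F(z)_i=az_i+b\,\phi(z_{i+1})+c\,\phi(z_{i+2})+h_0,\qquad (a,b,c,h_0)=\tfrac1{61}(-36,\,20,\,-45,\,100397).
\]
Since $a^2+b^2+c^2=1$ and $ab+bc+ca=0$, this is an oPLRNN, with $\alpha\approx0.59$ and $\beta=0$. It is an isometry near its fixed point $\frac{h_0}2(1,1,1)$, which is therefore Lyapunov stable. One checks that
\[
F(-424,\,2821,\,-19)=(2821,\,-19,\,-424).
\]
As $F$ commutes with the cyclic shift $\Pi$, this gives a $3$-cycle. The Jacobian of $\Pi^{-1}F$ at this point has characteristic polynomial $\mu^3-b\mu^2-ac\mu-a^3$. Its roots lie in the open unit disk because $|b|+|ac|+|a|^3=219896/226981<1$. Thus an attracting $3$-cycle coexists with the stable fixed point.

\subsection{Random weights and slow units}

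Theorem~\ref{t1} covers all diagonals contained in $[-\frac12,0]$, in $[-\frac13,\frac13]$, or in $[0,1)$. A diagonal entry of a Haar-distributed orthogonal matrix is a coordinate of a uniform unit vector. By the usual bound on spherical caps, Theorem~\ref{t1} therefore applies to such a matrix with probability at least $1-2Me^{-M/18}$.

Slow units make the guarantee fragile. If $\beta=1-1/\tau$, corresponding to a time constant of about $\tau$ steps, the threshold is $\alpha=1/(2\tau)$. For instance, the two entries $0.99$ and $-0.01$ together permit universality, whereas any number of copies of either one alone does not even permit multistability.

\section{Conclusions}

For a PLRNN, the dynamical consequences of orthogonality are governed by the extreme entries of the diagonal. The inequality $2\alpha+\beta\le1$ can be read off a trained model or imposed as a box constraint, and it rules out chaos and multistability for all off-diagonal weights and biases. Beyond it, orthogonal PLRNNs reproduce the attractors of all PLRNNs.

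Our results concern constant inputs and exact constraints. We give no useful bounds on the size $M$ or the slowdown $k$ in Theorem~\ref{t2}, and we do not claim that training finds these networks. Determining the smallest chaotic oPLRNN remains open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
M.~Arjovsky, A.~Shah, Y.~Bengio. Unitary evolution recurrent neural networks. \emph{ICML}, 2016.

R.~Arora, A.~Basu, P.~Mianjy, A.~Mukherjee. Understanding deep neural networks with rectified linear units. \emph{ICLR}, 2018.

Y.~Ebihara et al. Stability analysis of recurrent neural networks by IQC with copositive multipliers. \emph{IEEE CDC}, 2021.

K.~Funahashi, Y.~Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. \emph{Neural Networks} 6, 1993.

A.~Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.

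P.~R.~Halmos. Normal dilations and extensions of operators. \emph{Summa Brasil.\ Math.} 2, 1950.

W.~P.~Heath, J.~Carrasco, M.~de la Sen. Second-order counterexamples to the discrete-time Kalman conjecture. \emph{Automatica} 60, 2015.

A.~Kharitenko. Existence of stable Lur'e systems for which the O'Shea--Zames--Falb stability test fails. arXiv:2607.23599, 2026.

A.~Kharitenko, C.~W.~Scherer. On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities. \emph{IEEE Trans.\ Autom.\ Control}, 2024.

J.~M.~Mikhaeil, Z.~Monfared, D.~Durstewitz. On the difficulty of learning chaotic dynamics with RNNs. \emph{NeurIPS}, 2022.

D.~Murari, T.~Furuya, C.-B.~Sch\"onlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.

S.~V.~Noori, B.~Hu, G.~Dullerud, P.~Seiler. Integral quadratic constraints for repeated ReLU. arXiv:2603.17137, 2026.

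D.~Schmidt, G.~Koppe, Z.~Monfared, M.~Beutelspacher, D.~Durstewitz. Identifying nonlinear dynamical systems with multiple time scales and long-range dependencies. \emph{ICLR}, 2021. arXiv:1910.03471.

P.~Seiler, J.~Carrasco. Construction of periodic counterexamples to the discrete-time Kalman conjecture. \emph{ACC}, 2021.

J.~C.~Willems, R.~W.~Brockett. Some new rearrangement inequalities having application in stability analysis. \emph{IEEE Trans.\ Autom.\ Control} 13, 1968.

G.~Zames, P.~L.~Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J.\ Control} 6, 1968.

J.~Zhang, J.~Carrasco, W.~P.~Heath. Duality bounds for discrete-time Zames--Falb multipliers. \emph{IEEE Trans.\ Autom.\ Control}, 2022.\par}

\section{Appendix}
\subsection{Supplementary text}

\subsubsection{Proof of Theorem \ref{t1}}\label{p1}

Along an orbit $(z_t)_{t\ge0}$ put $p_t=\phi(z_t)$, $n_t=\phi(-z_t)$ and $m_t=n_t-An_{t-1}$. Since $z_t=p_t-n_t$, eq.~\eqref{model} becomes
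\begin{equation}\label{pm}
p_t-m_t=Qp_{t-1}+h .
\end{equation}
Let $w_j=\beta^{|j|-1}$ for $j\ne0$, with $0^0=1$, and define
\[
\cE_T(u,v)=\sum_{1\le s<t\le T}w_{t-s}\ip{u_t-u_s}{v_t-v_s}.
\]
By \eqref{pm} and $\|Q\|\le1$,
\[
\cE_T(p-m,p-m)\le\sum_{0\le s<t\le T-1}w_{t-s}|p_t-p_s|^2\le\cE_T(p,p)+\sum_{t=1}^Tw_t|p_t-p_0|^2 .
\]
Expanding the left side gives
\begin{equation}\label{energy}
\cE_T(m,m)\le2\cE_T(p,m)+\sum_{t=1}^Tw_t|p_t-p_0|^2 .
\end{equation}

\textit{The cross term.} Fix $\kappa\ge0$ with $\alpha\big(\kappa+\frac2{1-\beta}\big)\le1$. The hypothesis allows $\kappa=0$, and it allows some $\kappa>0$ if $2\alpha+\beta<1$. We claim that there is a summable sequence $\omega_t\ge0$, independent of $T$, with
\begin{equation}\label{cross}
\cE_T(p,m)+\kappa\sum_{t=1}^T\ip{p_t}{m_t}\le\sum_{t=1}^T\omega_t|p_t| .
\end{equation}
It suffices to treat one unit, with diagonal entry $a\in[-\alpha,\beta]$. The left side is $\sum_{t,s=1}^TL_{ts}p_tm_s$, where $L_{ts}=-w_{t-s}$ for $s\ne t$ and
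\[
0\le L_{tt}=\kappa+\sum_{1\le s\le T,\ s\ne t}w_{t-s}\le\kappa+\frac2{1-\beta}.
\]
Set $L_{t,T+1}=0$ and substitute $m_s=n_s-an_{s-1}$. For $1\le s\le T$, the nonnegative product $p_tn_s$ has coefficient $L_{ts}-aL_{t,s+1}$. For $s=t$ the product vanishes. In the other cases the coefficient is
\[
\begin{array}{ll}
-1-aL_{tt}\le-1+\alpha L_{tt}\le0 &\quad (s=t-1),\\[2pt]
-\beta^{t-s-2}(\beta-a)\le0 &\quad (s\le t-2),\\[2pt]
-\beta^{s-t-1}(1-a\beta)\le0 &\quad (t<s<T),\\[2pt]
-\beta^{T-t-1}\le0 &\quad (t<s=T).
\end{array}
\]
Only $-an_0\sum_tL_{t1}p_t$ remains, and $|L_{t1}|$ has a summable bound independent of $T$. This proves \eqref{cross}.

\textit{Part (i).} For a bounded orbit, \eqref{energy} and \eqref{cross} with $\kappa=0$ bound $\cE_T(m,m)$ uniformly in $T$. Since $w_1=1$, we get $m_{t+1}-m_t\to0$. Every limit point of the orbit lies on a bounded two-sided orbit that is a pointwise limit of time shifts of the original one. On that orbit $m_t$ is a constant $\bar m$. As $\|A\|<1$, the equation $n_t=An_{t-1}+\bar m$ has only one bounded two-sided solution, so $n_t$ is constant too.

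Let $\cR$ be the union of all bounded two-sided orbits on which $n_t$ is constant. Then $F(\cR)=\cR$, and $\cR$ contains all limit points of bounded orbits. Take two orbits of this kind and denote their differences by $\delta p_t$ and $\delta n$. Coordinatewise $\delta p_t\,\delta n\le0$, and $I-A$ is a positive diagonal matrix, so \eqref{pm} gives
\[
|\delta p_t|^2+|(I-A)\delta n|^2\le|\delta p_t-(I-A)\delta n|^2\le|\delta p_{t-1}|^2\quad\text{for all }t .
\]
Hence $\delta n=0$. Thus $\cR$ lies in a single closed convex set $P=\{z:\phi(-z)=n^*\}$, on which $F(z)=Qz+Wn^*+h$.

A limit of time averages of an orbit in $\cR$ is a fixed point $z^*\in P$, and so $z^*\in\cR$. The bounded two-sided orbits of $Q$ fill the real spectral subspace $E$ belonging to the eigenvalues of modulus one. Since $\|Q\|\le1$, the restriction $Q_E$ of $Q$ to $E$ is orthogonal. Therefore
\[
\cR=\{z^*+v:\ v\in E,\ z^*+Q_E^{\,t}v\in P\text{ for all }t\in\mathbb Z\},
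\]
which proves (i).

\textit{Part (ii).} An attractor $\Lambda$ contains the limit points of its own orbits, so it meets $\cR$. Every point of $\cR$ is recurrent. Hence every point of $\cR$ in the neighborhood attracted by $\Lambda$ lies in $\Lambda$. Thus $\Lambda\cap\cR$ is open and closed in the connected set $\cR$, and $\cR\subset\Lambda$. In particular every attractor contains $z^*$.

By Poincar\'e recurrence and (i), an invariant probability measure on a compact invariant set is carried by $\cR$. There $F$ is an isometry, so the measure has entropy zero. The variational principle gives zero topological entropy.

\textit{Part (iii).} Take any orbit and $\kappa>0$. Below, $C$ denotes constants independent of $T$. Let $p^*=\phi(z^*)$ and $m^*=(I-A)n^*$. By \eqref{pm}, $|(p_t-p^*)-(m_t-m^*)|\le|p_{t-1}-p^*|$. Squaring and summing,
\[
|p_T-p^*|^2\le|p_0-p^*|^2+2\sum_{t=1}^T\ip{p_t-p^*}{m_t-m^*}\le C+2\sum_{t=1}^T\ip{p_t}{m_t}.
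\]
The last step uses $m^*\ge0$, $\ip{p^*}{m^*}=0$, and the coordinatewise bound
\[
\sum_{t=1}^Tm_t=n_T+(I-A)\sum_{t=1}^{T-1}n_t-An_0\ge-An_0 .
\]
Multiply by $\kappa$, add \eqref{energy}, and use \eqref{cross} and $\cE_T(m,m)\ge0$. This gives
\[
\kappa|p_T-p^*|^2\le C+\sum_{t=1}^T\omega'_t|p_t-p^*|^2
\]
for a summable sequence $\omega_t'\ge0$. Choose $t_0$ with $\sum_{t>t_0}\omega'_t\le\kappa/2$ and absorb the terms $t\le t_0$ into $C$. It follows that $\frac\kappa2\max_{t\le T}|p_t-p^*|^2\le C$. So $p_t$ is bounded, and by \eqref{model} and $\|A\|<1$ so is $z_t$.\hfill$\square$

\subsubsection{Norm-constrained maps and filters}\label{filters}

A map between Euclidean spaces is \emph{passive} if it is a finite composition of affine maps whose linear parts have norm at most one and of maps that apply $\phi$ to one coordinate. A \emph{passive filter} is an operator on two-sided vector-valued sequences that is a finite composition of passive maps, applied at each time, and of shifts of one channel by one step in either direction. For a map or a filter $\Psi$, put
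\[
\cost(\Psi)=\inf\{c>0:\Psi/c\text{ is passive}\}.
\]
Anything of cost less than one is passive. We write $(Su)_t=u_{t-1}$ and $\Delta_j=I-S^j$.

The closure properties in the next lemma, and its device of many small rotations, also appear in Goujon (2026).

\begin{lemma}\label{calc}
Cost is submultiplicative under composition and subadditive under addition, and $\cost(\Psi_1\oplus\Psi_2)\le\max_i\cost(\Psi_i)$. Every PWL map has finite cost. The absolute value has cost at most one.
\end{lemma}
\begin{proof}
Direct sums of passive operators are passive. If $\Psi$ is passive, so is $\Psi^{[c]}=c\Psi(\cdot/c)$ for $c>0$, by rescaling the biases. Let $\Psi_1,\Psi_2$ be passive and $c_1,c_2>0$. Then $(c_2\Psi_2)\circ(c_1\Psi_1)=c_1c_2\,\Psi_2^{[1/c_1]}\circ\Psi_1$. With $s_i^2=c_i/(c_1+c_2)$, the operator
\[
u\mapsto\frac{c_1\Psi_1(u)+c_2\Psi_2(u)}{c_1+c_2}=s_1\Psi_1^{[s_1]}(s_1u)+s_2\Psi_2^{[s_2]}(s_2u)
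\]
is passive because $s_1^2+s_2^2=1$. This proves the first sentence. Every PWL function is computed exactly by a ReLU network (Arora et al., 2018), which proves the second.

For the third, start from $(x,0)\in\R^2$ and repeat $N\ge3$ times: rotate by $\pi/N$, then apply $\phi$ to the second coordinate. The result is $(-x,0)$ if $x\ge0$ and $(x\cos^N(\pi/N),0)$ if $x<0$. So $\phi(x)+\cos^N(\pi/N)\phi(-x)$ is passive, and $\cost(|\cdot|)\le2-\cos^N(\pi/N)\to1$.
\end{proof}

We use the following result (Goujon, 2026, Theorem 1): \emph{a map between Euclidean spaces that is $1$-Lipschitz on a compact set is a uniform limit of passive maps on that set.}

\begin{lemma}\label{glue}
Let $0<\theta<\theta'$ and $R>0$. Let $u_1,\dots,u_K\in\R^D$ be distinct, let $v_1,\dots,v_K\in\R^D$ satisfy $|v_i-v_j|\le\theta|u_i-u_j|$, and let $g_i:\R^D\to\R^D$ have cost at most $\theta$. For all sufficiently small $\epsilon>0$ there is a map $\psi$ of cost at most $\theta'$ with
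\[
\psi(u_i+\epsilon\xi)=v_i+\epsilon g_i(\xi)\qquad(|\xi|\le R,\ i=1,\dots,K).
\]
\end{lemma}
\begin{proof}
Divide the $v_i$ and $g_i$ by a number in $(\theta,\theta')$. We may then assume that $u_i\mapsto v_i$ is $1$-Lipschitz and the $g_i$ are passive, and we must achieve a cost arbitrarily close to one.

Let $X=\R^D\times\R^K\times\R^{D'}$ with $D'$ large, and regard $\R^D$ as a subspace of $\R^{D'}$. Let $\Gamma$ be the semigroup of self-maps of $X$ generated by the isometries and by $\phi$ applied to one coordinate. For each $i$, some element of $\Gamma$ sends $(\xi,0,0)$ to $(0,0,g_i(\xi))$ for all $\xi$. Indeed, a linear contraction $B$ is the isometric embedding $\xi\mapsto(B\xi,(I-B\tran B)^{1/2}\xi)$ followed by setting coordinates to zero, and the latter can be done by $\phi(-\phi(x))=0$.

\textit{Local moves.} Fix $\eta>0$ and points $w_i=(x_i,\eta e_i,0)\in X$, where the $x_i$ are arbitrary and the $e_i$ are the standard basis vectors. We claim that for any $\gamma_1,\dots,\gamma_K\in\Gamma$ and any $R'>0$, the assignment
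\[
w_i+\epsilon\zeta\mapsto w_i+\epsilon\gamma_i(\zeta)\qquad(|\zeta|\le R',\ i=1,\dots,K)
\]
is realized, for small $\epsilon$, by a map of cost $1+O(\epsilon)$. This property is preserved under composition. So it suffices to apply one generator near one point $w_i$ and the identity near the others.

A translation by $b$ is obtained by adding $\epsilon b$ times a fixed PWL function that is $1$ near $w_i$ and $0$ near the other points. Next, consider the unit vectors $\nu$ with $\ip\nu{w_j-w_i}<0$ for all $j\ne i$. They form an open subset of the sphere containing $(0,e_i,0)$. For such $\nu$, the maps
\[
x\mapsto x-2\nu\,\phi(\ip\nu{x-w_i}+\epsilon R'),\qquad x\mapsto x-\nu\,\phi(\ip\nu{x-w_i})
\]
are the identity near the other points when $\epsilon$ is small. Up to isometries they apply $|\cdot|$ or $\phi$ to one coordinate, so they have cost at most one. On $\zeta$, the first acts as the reflection with normal $\nu$, followed by a translation that we can undo.

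If the reflections with normals $\mu$ and $\nu$ are realizable, then by conjugation so is the one with normal $2\ip\mu\nu\mu-\nu$. A spherical cap of realizable normals around $\nu$ can therefore be doubled in radius. Hence all reflections, and so all isometries, are realizable. The second map, conjugated by an orthogonal map, applies $\phi$ to one coordinate of $\zeta$. This proves the claim.

\textit{Assembly.} Let $\chi:\R^D\to\R^K$ be PWL and equal to $e_i$ near $u_i$. By Goujon's theorem there is a passive $\psi_1$ with all $|\psi_1(u_i)-v_i|$ as small as we like. Then $\psi_0=\psi_1+\sum_i(v_i-\psi_1(u_i))\chi_i$ has cost as close to one as we like, or less, and $\psi_0(u_i)=v_i$. Now compose
\begin{align*}
u_i+\epsilon\xi&\mapsto(u_i+\epsilon\xi,\eta e_i,0)\mapsto(u_i,\eta e_i,\epsilon g_i(\xi))\mapsto(v_i,\eta e_i,\epsilon g_i(\xi))\\
&\mapsto(v_i+\epsilon g_i(\xi),\eta e_i,0)\mapsto v_i+\epsilon g_i(\xi).
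\end{align*}
The first map is $x\mapsto(x,\eta\chi(x),0)$, of cost at most $1+\eta\cost(\chi)$. The second and fourth are local moves, the third is $\psi_0\oplus\mathrm{id}$, and the last is a projection. Choose $\eta$ and $\psi_0$ first, and then $\epsilon$.
\end{proof}

\begin{lemma}\label{packet}
Let $c,c'$ be $\R^q$-valued sequences supported in $J=\{0,\dots,\ell-1\}$, with
\begin{equation}\label{gain}
\|\Delta_jc\|<\|\Delta_jc'\|\quad\text{for all }j\ge1 .
\end{equation}
Let $G$ be a map of cost less than one from the space of sequences supported in $J$ to itself, and let $R>0$. For all sufficiently small $\epsilon>0$ there is a passive filter $\Psi$ with
\[
\Psi(c'+\epsilon\xi)=c+\epsilon\,G(\xi|_J)\qquad\text{whenever }\sup_{t\in\mathbb Z}|\xi_t|\le R .
\]
\end{lemma}
\begin{proof}
For every $j\ge\ell$, \eqref{gain} says $\|c\|<\|c'\|$. Hence there are $0<\theta<\theta'<1$ with $\cost(G)\le\theta$, $\|c\|\le\theta\|c'\|$, and $\|\Delta_jc\|\le\theta\|\Delta_jc'\|$ for all $j$.

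For $N\ge\ell$ let $P_tu=(u_t,\dots,u_{t+N-1})$. Call $t$ \emph{full} if this window contains $J$, and \emph{partial} if it meets $J$ without containing it. There are $N'=N-\ell+1$ full and $2\ell-2$ partial values of $t$. If $t$ is full, then $P_sc'\ne P_tc'$ for all $s\ne t$. Indeed, a window of the same norm must contain the support of $c'$, and the position of its first nonzero entry then determines $s$.

The assignment $0\mapsto0$ and $P_tc'\mapsto P_tc$ for full $t$ is $\theta$-Lipschitz. By Kirszbraun's extension theorem it extends, with the same constant, to the partial windows $P_tc'$. Their images $v_t$ satisfy $|v_t|\le\|c'\|$. Apply Lemma~\ref{glue}, with radius $R\sqrt N$, to the finite set of all windows of $c'$. As local map take $\zeta\mapsto P_tG((P_t\tran\zeta)|_J)$ at a full window and zero at all other points. With the resulting $\psi$, define
\[
\Psi_0(u)=\frac1{N'}\sum_{t\in\mathbb Z}P_t\tran\psi(P_tu).
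\]
Forming the windows and adding them back are filters of cost at most $\sqrt N$ each, so $\cost(\Psi_0)\le\theta'N/N'$. Moreover,
\[
\Psi_0(c'+\epsilon\xi)=c+\epsilon\,G(\xi|_J)+e,\qquad e=\frac1{N'}\sum_{t\text{ partial}}P_t\tran v_t .
\]
The error $e$ does not depend on $\xi$ or $\epsilon$, and $\sum_s|e_s|\le2\ell\sqrt N\|c'\|/N'$.

To remove it, let $\chi$ be a PWL function equal to $1$ near $(c'_0,\dots,c'_{\ell-1})$ and to $0$ near all other windows of $c'$ of length $\ell$. The filter $\Xi(u)_t=\chi(u_t,\dots,u_{t+\ell-1})$ has finite cost, independent of $N$. For small $\epsilon$ it sends $c'+\epsilon\xi$ to the unit impulse at time $0$. Therefore $\Psi=\Psi_0-\sum_se_sS^s\Xi$ has the required values, and
\[
\cost(\Psi)\le\frac{\theta'N+2\ell\sqrt N\,\|c'\|\cost(\Xi)}{N-\ell+1}.
\]
Choose $N$ so that this is less than one, and then choose $\epsilon$.
\end{proof}

\subsubsection{A pulse that gains energy at every lag}\label{pulse}

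Let $A_0=\diag(a_1,\dots,a_q)$ and $B_0=(I-A_0^2)^{1/2}$. We place the units with prescribed diagonal in an \emph{amplifier} with state $x$, input $y$ and output $o$:
\begin{equation}\label{amp}
x_{t+1}=A_0x_t+B_0y_t,\qquad o_t=B_0\phi(x_t)-A_0y_t .
\end{equation}
Without $\phi$, this would be a bank of classical first-order all-pass filters. Since $B_0$ is invertible, every finitely supported $x$ determines finitely supported $y$ and $o$.

\begin{lemma}\label{lpulse}
If $2\alpha+\beta>1$, then \eqref{amp} has a finitely supported solution with $\|\Delta_jy\|<\|\Delta_jo\|$ for all $j\ge1$.
\end{lemma}
\begin{proof}
Take $x=p-\delta n$, where $\delta>0$ and $p,n$ are nonnegative finitely supported sequences whose coordinatewise product vanishes. Put $m_t=n_t-A_0n_{t-1}$. The orthogonal matrix $\left(\begin{smallmatrix}A_0&B_0\\B_0&-A_0\end{smallmatrix}\right)$ sends $(p_t,y_t)$ to $(p_{t+1}-\delta m_{t+1},o_t)$. With $r_j=\sum_t\ip{p_t}{m_{t-j}}$, it follows that
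\begin{equation}\label{surplus}
\|\Delta_jo\|^2-\|\Delta_jy\|^2=\|\Delta_jp\|^2-\|\Delta_j(p-\delta m)\|^2\ge2\delta(2r_0-r_j-r_{-j})-4\delta^2\|m\|^2 .
\end{equation}
Since $\beta<1$, we have $\alpha>0$. In one unit with diagonal entry $-\alpha$, set $p_0=1$ and $n_{-1}=1$. If $\beta>0$, then in one unit with entry $\beta$ set $p_0=1$ and $n_{-j}=\phi(1-(j-2)/N)$ for $j\ge2$. All other entries are zero. Then
\[
r_j=0\ \ (j<0),\qquad r_0=\alpha,\qquad r_1=1-\beta,\qquad r_j\le1-\beta+1/N\ \ (j\ge2).
\]
So $2r_0-r_j-r_{-j}\ge2\alpha+\beta-1-1/N$ for all $j\ge1$. For large $N$ and then small $\delta$, \eqref{surplus} is positive for all $j\ge1$.
\end{proof}

Fix such a solution $(x^\circ,y^\circ,o^\circ)$, shifted so that it is supported in $\{0,\dots,\ell_0-1\}$. By \eqref{amp}, $x_0^\circ=0$. Taking $j\ge\ell_0$ in Lemma~\ref{lpulse} shows that
\[
\gamma:=\|o^\circ\|/\|y^\circ\|>1 .
\]

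\subsubsection{Proof of Theorem \ref{t2}}\label{p2}

We use two standard facts about a continuous self-map $T$ of a Euclidean space. First, if $\Lambda$ is an attractor of $T^k$, then by continuity $\bigcup_{j<k}T^j(\Lambda)$ is an attractor of $T$. The second is the following criterion.

\begin{lemma}\label{back}
Let $\Lambda\neq\emptyset$ be compact with $T(\Lambda)=\Lambda$, and let $V$ be a compact neighborhood of $\Lambda$. If every orbit $(z_i)_{i\le0}$ contained in $V$ has $z_0\in\Lambda$, then $\Lambda$ is an attractor.
\end{lemma}
\begin{proof}
The compact sets $V_0=V$, $V_{j+1}=T(V_j)\cap V$ decrease. Their intersection is contained in its own image, so it lies in $\Lambda$. Hence the $V_j$ shrink to $\Lambda$, and $T(V_j)\subset V$ for all $j\ge j_0$, say. An orbit starting close enough to $\Lambda$ stays in $V$ for $j_0$ steps. It then stays forever, and lies in $V_j$ at time $j$.
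\end{proof}

Steps 1--5 prove the theorem for a PWL map $g:\R^d\to\R^d$ with $\cost(g)<\gamma$, in any dimension $d$, and a compact $U$ with $g(U)\subset U$. Step 6 removes the restriction on the cost.

\medskip\noindent\textit{Step 1: encoding.} Let $\ell=2\ell_0d$. For $v\in\R^d$ put
\[
Yv=\sum_{i=1}^dv_iS^{2\ell_0(i-1)}y^\circ,\qquad Ov=\sum_{i=1}^dv_iS^{2\ell_0(i-1)}o^\circ,\qquad c=Y\mathbf 1,\qquad c'=O\mathbf 1 .
\]
The shifted pulses have disjoint supports, and \eqref{amp} is positively homogeneous. So if $\epsilon|v|<1$, the amplifier turns the input packet $c+\epsilon Yv$ into the output packet $c'+\epsilon Ov$, with state zero at times $t\le0$ and $t\ge\ell$.

The pair $(c,c')$ satisfies \eqref{gain}. To see this, let $\rho(j)=\ip{o^\circ}{S^jo^\circ}-\ip{y^\circ}{S^jy^\circ}$. Lemma~\ref{lpulse} says that $\rho(j)<\rho(0)$ for $j\ne0$, and $\rho(j)=0$ for $|j|\ge\ell_0$. The corresponding function for $(c,c')$ is $\sum_{|i|<d}(d-|i|)\rho(j+2\ell_0i)$. This sum has at most one nonzero term. It equals $d\rho(0)$ for $j=0$ and is smaller otherwise, as required.

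Let $O^+=O\tran/\|o^\circ\|^2$, so that $O^+O=I$, and let $G=Y\circ g\circ O^+$. Then $\cost(G)\le\cost(g)/\gamma<1$. Fix $R>\max_{v\in U}\|Ov\|$. Take $\epsilon$ and $\Psi$ from Lemma~\ref{packet}, with $\epsilon|v|<1$ on $U$.

\medskip\noindent\textit{Step 2: the loop.} For now we allow linear units as well as ReLU units, and write $\sigma$ for the coordinatewise activation. A \emph{circuit} is a system
\[
(u_{t+1},\mathrm{out}_t)=H(\sigma(u_t),\mathrm{in}_t)+b,\qquad\|H\|\le1,
\]
whose connections between units form an acyclic graph. Circuits in series form a circuit. An affine contraction is a circuit without units. A unit placed on a channel delays it by one step, and applies $\phi$ if it is a ReLU unit. Up to a common delay, advancing one channel is the same as delaying all others.

Hence $S^{r_0}\Psi$ is computed by a circuit for some $r_0$. We call it the \emph{core}, and let it begin with one linear unit on each channel. By acyclicity, there is an $r$ such that its state and output at time $t$ are functions of its inputs at times $t-r,\dots,t-1$. The core is \emph{at rest} if it is in the state produced by zero inputs.

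Feed the amplifier output $o$ into the core. Feed the core output into a delay line with $L=2(\ell+r)$ linear units per channel, and use the output of the delay line as the amplifier input $y$. At time $t$ the delay line holds $(y_t,\dots,y_{t+L-1})$. The closed loop has the form
\[
F'(z)=A'z+W'\sigma(z)+h',\qquad A'=A_0\oplus0,
\]
and $W'$ has zero diagonal.

The matrix $Q'=A'+W'$ is a contraction. Indeed, split an arbitrary vector as $(p,s)$, with $p$ the amplifier part. Let $y$ be the part of $s$ at the end of the delay line, and let $o=B_0p-A_0y$. Then $Q'(p,s)=(p',s')$, where $p'=A_0p+B_0y$ and $(s',y)=H(s,o)$ for the matrix $H$ of the core and delay line together. Adding
\[
|p'|^2+|o|^2=|p|^2+|y|^2\qquad\text{and}\qquad|s'|^2+|y|^2\le|s|^2+|o|^2
\]
gives $\|Q'\|\le1$.

\medskip\noindent\textit{Step 3: the return map.} Let $k=L+r_0$. By Lemma~\ref{packet} and the finite memory of the core, the core and delay line have the following property for every integer $i$:
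\begin{equation}\label{pass}
\begin{gathered}
\text{if }o=S^{ik}(c'+\epsilon\xi)\text{ on }[ik-r,(i+1)k)\text{ with }\sup\nolimits_t|\xi_t|\le R,\\
\text{then }y=S^{(i+1)k}\big(c+\epsilon Yg(O^+\xi|_J)\big)\text{ on }[ik+L,(i+1)k+L).
\end{gathered}
\end{equation}
Let $\iota(v)$ be the state in which the amplifier is at zero, the core is at rest, and the delay line holds $c+\epsilon Yv$ followed by zeros. This is an affine injection. For $v\in U$, Step 1 and \eqref{pass} show that
\[
y=\sum_{i\ge0}S^{ik}\big(c+\epsilon Yg^i(v)\big),\qquad o=\sum_{i\ge0}S^{ik}\big(c'+\epsilon Og^i(v)\big)
\]
solve the loop equations with initial state $\iota(v)$. At times $k-1$ and $k$ the amplifier is at zero and the core is at rest. Thus $F'^k\iota(v)=\iota(g(v))$.

The support of this $y$ is the same for all $v\in U$. Its least period is $k$, since the gaps between packets have length at least $\ell$ and those within packets are shorter. So the orbit cannot return to $\iota(U)$ at a time $0<j<k$. This proves (S1) for $F'$.

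\medskip\noindent\textit{Step 4: attraction.} Let $\Lambda\subset U$ be an attractor of $g$, and let $V_g$ be a neighborhood that it attracts uniformly and on which $\epsilon|v|<1$. Consider an $F'$-orbit $(z_t)_{t\le0}$ with $z_{ik}$ within distance $\delta$ of $\iota(\Lambda)$ for all $i\le0$. This orbit is bounded.

By uniform continuity, for small $\delta$ the signal $o$ on each interval $[ik,(i+1)k)$, $i<0$, is as close as we like to $S^{ik}(c'+\epsilon O\bar v_i)$ for some $\bar v_i\in\Lambda$. So \eqref{pass} applies for every $i<0$. It shows that for $t<L$ we have \emph{exactly}
\[
y=\sum_{i\le0}S^{ik}(c+\epsilon Yv_i),
\]
where $v_i$ is close to $g(\bar v_{i-1})\in\Lambda$ and hence lies in $V_g$.

Since $\|A_0\|<1$, the amplifier has only one bounded solution on $t\le0$ with this input, namely the one from Step 1. Hence $o$ consists of the exact packets $c'+\epsilon Ov_i$. It follows that $z_0=\iota(v_0)$ and, by \eqref{pass}, that $v_{i+1}=g(v_i)$. Thus $v_0\in\bigcap_jg^j(V_g)=\Lambda$. By Lemma~\ref{back}, $\iota(\Lambda)$ is an attractor of $F'^k$. This proves (S2) for $F'$.

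\medskip\noindent\textit{Step 5: passing to an oPLRNN.} Properties (S1) and (S2) depend only on the restriction of $F'$ to an open ball $\mathcal B$ containing $\bigcup_{j<k}F'^j\iota(U)$. Translate the coordinates of the linear units so that they are positive on $\mathcal B$. This changes only the bias. We may then replace these units by ReLU units, and $F'$ becomes a PLRNN with the same $Q'$.

Next use a three-block form of the dilation of Halmos (1950):
\[
Q=\begin{pmatrix}Q'&0&(I-Q'Q'^{\mathsf T})^{1/2}\\ (I-Q'^{\mathsf T}Q')^{1/2}&0&-Q'^{\mathsf T}\\ 0&I&0\end{pmatrix}.
\]
This matrix is orthogonal, with diagonal $(a_1,\dots,a_q,0,\dots,0)$. Give all new units the bias $-b_0$, with $b_0$ large. If $z\in\mathcal B$ and the new coordinates $z'$ are negative, the resulting oPLRNN acts by
\[
F(z,z')=(F'(z),\Theta(z)),\qquad \Theta(z)=\big((I-Q'^{\mathsf T}Q')^{1/2}\phi(z),\,0\big)-b_0\mathbf 1<0 .
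\]
So the new units stay silent, and their values are a continuous function of the previous state.

By Step 3, the state $F'^{k-1}\iota(v)$ depends on $v\in U$ only through the delay line, where it is positive and affine in $g(v)$. Hence $\Theta(F'^{k-1}\iota(v))=\iota'(g(v))$ for an affine map $\iota'$, which is negative on $U$ when $b_0$ is large. Then $F$ satisfies (S1) with the embedding $(\iota,\iota')$. An attractor $\Lambda'\subset\mathcal B$ of $F'$ gives the attractor $\{(F'(z),\Theta(z)):z\in\Lambda'\}$ of $F$, so (S2) holds too.

\medskip\noindent\textit{Step 6: arbitrary maps.} Let $(f,U)$ be as in the theorem. After a translation, $U$ lies in the interior of a closed cube that does not contain $0$. Modify $f$ outside this cube to a PWL map $\hat f$ that vanishes near $0$. Fix $\lambda\in(1,\gamma)$. By Lemma~\ref{calc} there is $N\ge2$ with $\cost(\hat f)\le\lambda^N$. On $(\R^d)^N$ define
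\[
g(v^1,\dots,v^N)=\big(\lambda^{1-N}\hat f(v^N),\ \lambda v^1,\ \dots,\ \lambda v^{N-1}\big),\qquad\iota_1(v)=(0,\dots,0,v).
\]
Then $\cost(g)\le\lambda<\gamma$, and $g^N$ acts on block $j$ separately, by $v\mapsto\lambda^{j-N}\hat f(\lambda^{N-j}v)$.

In particular $g^N\iota_1=\iota_1f$ on $U$. For $0<j<N$ the last block of $g^j\iota_1(v)$ is $0\notin U$. Since $\hat f$ vanishes near $0$, the set $\iota_1(\Lambda)$ is an attractor of $g^N$ for every attractor $\Lambda\subset U$ of $f$. Thus $g$ simulates $(f,U)$.

By Steps 1--5, an oPLRNN with the prescribed diagonal simulates $g$ on the compact set $\bigcup_{j<N}g^j\iota_1(U)$, which $g$ maps into itself. Composing the two embeddings and multiplying the two return times shows that this oPLRNN simulates $(f,U)$.\hfill$\square$

\end{document}
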